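# The Power and the Limits of Scalar-Tuned Slack Variables for Static Stabilization of Time-Delay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stabilization conditions for time-delay systems are often made linear by restricting Finsler's slack variable to one matrix multiplied by scalar tuning parameters. This paper studies what that restriction costs when the functional and the tuning are otherwise free. For linear retarded systems with constant delays, a strict certificate of this kind exists if and only if a numerical range condition holds. For static feedback of the delayed or window-averaged state, the largest certifiable delay has order $1/\mu$, where $\mu$ is an explicit ratio of a trace to an input rank. This holds for stabilizable, non-Hurwitz plants whose slow modes lie in a sector. The constants depend on the sector only, not on the numbers of states and inputs. A Wirtinger-based LMI with one explicit tuning already attains this order. For controllable single-input plants with real nonnegative spectrum, it is within a universal factor of the best static gain. Once stable modes are allowed, the loss is unbounded. For fully actuated plants with real spectrum, the limit of the method is computed exactly.

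## 1. Introduction

Delays enter feedback loops through transmission and through sensors that average over a time window. Lyapunov–Krasovskii functionals turn the stability analysis of such loops into linear matrix inequalities (LMIs). The conservatism of this analysis has been steadily reduced, notably by the Wirtinger-based inequality and the Bessel–Legendre hierarchy of Seuret and Gouaisbaut (2013, 2015).

Synthesis needs one more step, because the unknown gain multiplies other unknowns. The usual remedy is to introduce slack variables, by the descriptor method or by Finsler's lemma, and to force them to be scalar multiples of a single matrix (see Fridman (2014) and Ebihara et al. (2015)). Barreau et al. (2017) use it to design controllers and observers with a prescribed decay rate from an averaged measurement. They observe that the scalars define a second delay system, whose stability is certified along with that of the closed loop, and that the results are sensitive to this choice. Barreau et al. (2018) propose a richer structure to reduce the loss. To our knowledge, the loss has only been assessed on examples. It is not known how to choose the scalars, how much a better inequality could gain, or how far the outcome is from the best gain.

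This paper answers these questions with the following results.

- Theorem 1 characterizes the closed loops that can be certified in this way, over all functionals and all scalar auxiliary systems with finite memory.
- Theorems 2 and 3 determine the largest certifiable delay up to constants independent of the dimensions, for non-Hurwitz plants whose slow modes lie in a given sector. The lower bound comes from the LMI of Barreau et al. (2017), with no search over the scalars. On this class, better functionals and tunings can gain only a bounded factor.
- Theorem 4 bounds the delay for *every* static gain, for single-input plants with real nonnegative spectrum. The same LMI is then optimal up to a universal factor. Theorem 5 shows that no such factor exists when stable modes are present.
- Theorem 6 gives the exact limit of the method for fully actuated plants with real spectrum.

Several ingredients have a history. A fixed stable auxiliary system is the "central polynomial" of Henrion et al. (2003). Theorem 1 combines the phase argument of Anderson et al. (1990) for robust positive realness with the storage functions of Willems (1972). Sufficient delay bounds in terms of the sum of the unstable poles are known for truncated predictors (Yoon and Lin, 2013), and Qiu et al. (2013) share this sum among input channels in networked control. Our proofs use sums of phases of accretive matrices, for which see Wang et al. (2020). The discrete-delay part of Theorem 4 follows the differentiation argument of Balogh et al. (2022), who obtain the exact critical delay in that setting. The averaged case needs a different argument.

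Section 2 states the problem and four lemmas. Section 3 contains the characterization, Section 4 treats controllers and Section 5 observers. Section 6 gives examples.

**Notations.** We write $\mathrm{He}(M)=M+M^*$ and $|x|_R^2=x^*Rx$. A matrix is *accretive* if $\mathrm{He}(M)\succeq0$. Its *numerical range* is the compact convex set $\{w^*Mw:|w|=1\}$. The history of $x$ is $x_t(\theta)=x(t+\theta)$, the Laplace transform of $f$ is $\hat f$, and $\mathbb C_\alpha=\{s:\operatorname{Re}s\ge-\alpha\}$. The letter $c$ denotes positive constants that may change from line to line.

## 2. Problem Statement

### 2.1 System data

Let $A\in\mathbb R^{n\times n}$, let $B$ and $K$ be real matrices, and let $h>0$ and $\alpha\ge0$. Consider

$$
\dot x(t)=Ax(t)+BKy(t). \tag{1}
$$

The measurement $y$ is either the *average* $\bar x(t)=\frac1h\int_{t-h}^tx$ or the *discrete delay* $x_h(t)=x(t-h)$. Its transfer function is $g(s)=(1-e^{-sh})/(sh)$ or $g(s)=e^{-sh}$, respectively. Unless stated otherwise, results hold for both. Put

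$$
\mathcal Dx=\dot x-Ax-BKy,\qquad \Delta(s)=sI-A-BKg(s).
$$

The gain $K$ *achieves rate* $\alpha$ if $\det\Delta$ has no zero in $\mathbb C_\alpha$.

Given scalars $\varepsilon=(\varepsilon_1,\dots,\varepsilon_4)$, let $\mathcal Ex=\varepsilon_1x+\varepsilon_2x_h+\varepsilon_3\dot x+\varepsilon_4\bar x$. Let $\chi=(x,h\bar x)$ and $\dot\chi=(\dot x,x-x_h)$. Corollary 1 of Barreau et al. (2017) asks for $P=P^\top$, $R\succ0$, $S\succ0$ and $Z\in\mathbb R^{n\times n}$ such that

$$
\begin{aligned}
&2\chi^\top P(\dot\chi+\alpha\chi)+|x|_S^2-e^{-2\alpha h}|x_h|_S^2+h^2|\dot x|_R^2\\
&\quad-e^{-2\alpha h}\big(|x-x_h|_R^2+3|x+x_h-2\bar x|_R^2\big)<2(\mathcal Dx)^\top Z\,\mathcal Ex
\end{aligned}\tag{2}
$$

for all vectors $(x,x_h,\dot x,\bar x)\ne0$, and

$$
\chi^\top P\chi+he^{-2\alpha h}|\bar x|_S^2+\frac{4\alpha^2h^3}{e^{2\alpha h}-2\alpha h-1}|x-\bar x|_R^2>0 \tag{3}
$$

for all $\chi\neq0$. The last coefficient is $2h$ when $\alpha=0$. For fixed $\varepsilon$, a congruence by $X=Z^{-1}$ makes these conditions linear in $X$, $KX$ and the transformed $P,R,S$. We call (2)–(3) the *Wirtinger LMI*.

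To cover other functionals and inequalities, allow any scalar auxiliary operator

$$
\mathcal Ex(t)=\varepsilon_3\dot x(t)+\int_{[0,H]}x(t-\theta)\,d\nu(\theta),\qquad e(s)=\varepsilon_3s+\hat\nu(s), \tag{4}
$$

where $H\ge h$ and $\nu$ is a finite real measure.

**Definition 1.** A *structured certificate* of rate $\alpha$ consists of a real matrix $Z$, an operator (4), a constant $c>0$ and a functional $V\ge0$ on $H^1([-H,0];\mathbb R^n)$ with $V(0)=0$, such that

$$
\Big[e^{2\alpha t}V(x_t)\Big]_{t_0}^{t_1}\le\int_{t_0}^{t_1}e^{2\alpha t}\Big(2(\mathcal Dx)^\top Z\,\mathcal Ex-c|x|^2-c|\dot x|^2\Big)dt \tag{5}
$$

for all $t_0\le t_1$ and all locally $H^1$ functions $x$.

The functions in (5) need not solve (1), since slack variables serve precisely to remove that constraint. The left side of (2) bounds $\dot V+2\alpha V$ for the functional of Barreau et al. (2017), and (3) gives $V\ge0$. So the Wirtinger LMI yields a structured certificate. So does any strict LMI derived in the same way, with an operator (4), from Jensen's inequality, Bessel's inequality or delay partitioning.

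A *factor* of $(A,B)$ is a pair $(\bar A,\bar B)$ with $TA=\bar AT$ and $\bar B=TB$, for some nonzero real $T$ of full row rank. An eigenvalue is *slow* if it lies in $\mathbb C_\alpha$, and a factor is slow if all its eigenvalues are. We assume that $(A+\alpha I,B)$ is stabilizable, which is necessary for achieving rate $\alpha$. Every slow factor then has $\bar B\neq0$. Define

$$
\mu=\max_{\text{slow factors}}\frac{\operatorname{tr}(\bar A+\alpha I)}{\operatorname{rank}\bar B},\qquad
\rho=\max_{\lambda\text{ slow}}|\lambda+\alpha|, \tag{6}
$$

with $\mu=\rho=0$ if no eigenvalue is slow.

The real and imaginary parts of a left eigenvector define a factor, so $\mu\ge\operatorname{Re}\lambda+\alpha$ for every eigenvalue $\lambda$. For one input, $\mu=\sum_i(\operatorname{Re}\lambda_i+\alpha)_+$. If $\operatorname{rank}B=n$, then $\mu=\max_i(\operatorname{Re}\lambda_i+\alpha)_+$.

We also use the weighted mean delay $\tau=-g'(-\alpha)/g(-\alpha)\in[h/2,h]$. It equals $h$ for the discrete delay. For the average it is $h/(1-e^{-\alpha h})-1/\alpha$, or $h/2$ if $\alpha=0$.

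### 2.2 Preliminary Results

The first lemma is the strict Kalman–Yakubovich–Popov lemma (Rantzer, 1996), applied to $\dot x=-x+w$ with inputs $(w,d)$.

**Lemma 1.** Let $\Psi(x,v,d)$ be a Hermitian form with real coefficients. Assume that $\Psi(x,v,d)\ge c(|x|^2+|v|^2+|d|^2)$ whenever $v=i\omega x$ with $\omega\in\mathbb R$. Then $\Psi(x,v,d)-2x^\top P_0v$ is positive definite on real vectors for some real symmetric $P_0$.

The other three lemmas are proved in the appendices. Lemma 2 is a classical fact of Hermite–Biehler type. For the discrete delay, Lemma 3(b) goes back to Hayes (1950).

**Lemma 2.** Let $D=p+qg$, where $p,q$ are complex polynomials, $p$ is nonconstant and $\deg q<\deg p$. If $D$ has no zero in $\mathbb C_\alpha$, then $\operatorname{Re}(D'/D)>-h/2$ there. If also $q\ne0$, then

$$
\frac h2+\operatorname{Re}\frac{D'(s)}{D(s)}=\sum_{D(z)=0}\operatorname{Re}\frac1{s-z}. \tag{7}
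$$

**Lemma 3.** Assume that $s-a+kg(s)$ has no zero in $\mathbb C_\alpha$.

(a) If $a,k\in\mathbb C$, then $\operatorname{Re}a+\alpha<4/h$.

(b) If $a,k\in\mathbb R$, then $(a+\alpha)\tau<1$.

The last lemma turns the ratio in (6) into a metric in which both the plant and a stabilizing feedback are small.

**Lemma 4.** Let $\beta>0$. Assume that every eigenvalue of $A$ satisfies $\operatorname{Re}\lambda\ge0$ and $|\lambda|\le\beta/3$. Assume that every factor of $(A,B)$ satisfies $\bar B\ne0$ and $\operatorname{tr}\bar A\le\frac\beta3\operatorname{rank}\bar B$. Then there exist $X\succ0$ and $Q\succeq0$ with

$$
\mathrm{He}(AX)\prec BQB^\top,\qquad AXA^\top+\beta BQB^\top\prec\beta^2X .
$$

## 3. Exponential Stability

In this section, $\mathcal D$ may be any operator $\dot x(t)-\int_{[0,h]}dM(\theta)x(t-\theta)$ with a finite real matrix measure $M$, and $\Delta(s)=sI-\hat M(s)$.

**Theorem 1.** The following statements are equivalent.

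1. A structured certificate of rate $\alpha$ exists.
2. There exist a real matrix $X$, an operator (4) and $c>0$ such that
$$
\mathrm{He}\big(\overline{e(s)}\,\Delta(s)X\big)\succeq c(1+|s|^2)I\qquad(s\in\mathbb C_\alpha). \tag{8}
$$
3. There exists a real matrix $X$ with $\mathrm{He}(X)\succ0$ such that
$$
w^*\Delta(s)Xw\ne0\qquad(s\in\mathbb C_\alpha,\ w\in\mathbb C^n\setminus\{0\}). \tag{9}
$$

Statements 1 and 2 hold with the same $\mathcal E$ and with $X=Z^{-1}$, and $V$ can be taken quadratic.

**Proof.** The substitution $x\mapsto e^{\alpha t}x$ preserves the form of $\mathcal D$ and $\mathcal E$, so assume $\alpha=0$.

*Part 1: 1 implies 2.* Let $\mathfrak s$ be the integrand in (5). If $x$ vanishes near $-\infty$, then $\int_{-\infty}^0\mathfrak s\ge V(x_0)\ge0$. By a smooth cutoff, $\int_{-\infty}^0\mathfrak s\ge0$ also holds for the real and imaginary parts of $e^{st}v$ when $\operatorname{Re}s>0$. Adding the two inequalities gives

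$$
\mathrm{He}\big(\overline{e(s)}Z^\top\Delta(s)\big)\succeq c(1+|s|^2)I .
$$

This extends to $\mathbb C_0$ by continuity. Hence $Z$ is invertible, and a congruence by $Z^{-1}$ gives (8).

*Part 2: 2 implies 1.* Let $Z=X^{-1}$. By (8), $|e(s)|\ge c(1+|s|)$ on $\mathbb C_0$. Thus $1/e$, $s/e$ and $Z^\top\Delta/e$ are bounded and analytic there, and $\mathrm{He}(Z^\top\Delta/e)\succeq cI$.

Let $x$ vanish near $-\infty$. Apply these causal transfer functions to $\mathcal Ex$ truncated at time $0$. Parseval's identity gives

$$
\int_{-\infty}^02(\mathcal Dx)^\top Z\mathcal Ex\ge c_1\int_{-\infty}^0|\mathcal Ex|^2\ge c_2\int_{-\infty}^0(|x|^2+|\dot x|^2)
$$

with $c_1,c_2>0$. Take $c=c_2$ in $\mathfrak s$, and let $V(\phi)$ be the infimum of $\int_{-\infty}^0\mathfrak s$ over all such $x$ with $x_0=\phi$. This is the infimum of a nonnegative quadratic form over the fibres of a linear map, so $V$ is a nonnegative quadratic form. Concatenating trajectories proves (5).

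*Part 3: 2 and 3 are equivalent.* Inequality (8) implies (9), and letting $s\to\infty$ gives $\varepsilon_3\mathrm{He}(X)\succ0$. So statement 3 holds for $X$ or for $-X$.

Conversely, assume statement 3. The function $F(s)=\Delta(s)X/(s+1)$ is continuous on the topological disc $\mathbb C_0\cup\{\infty\}$, with $F(\infty)=X$. Let $z(s)\ne0$ be the point of its numerical range nearest to the origin. Then $z$ is continuous, $z(\bar s)=\overline{z(s)}$ and $z(\infty)>0$. It therefore has a continuous argument $\theta$ with $\theta(\infty)=0$ and $\theta(\bar s)=-\theta(s)$. Convexity and compactness give $\mathrm{He}(e^{-i\theta}F)\succeq cI$.

By Fejér's theorem, $\theta$ is uniformly approximated on the imaginary axis by $\operatorname{Im}u$, where $u$ is a real polynomial in $(s-1)/(s+1)$. We may take $u(\infty)=0$. Then $\exp u=1+\hat f$ for a real $f\in L^1(0,\infty)$. Replace $f$ by a nearby function in $C_c^\infty(0,\infty)$. The function $1+\hat f$ still has no zero in $\mathbb C_0$, and

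$$
\mathrm{He}\big(F/(1+\hat f)\big)\succeq cI
$$

on the imaginary axis. The minimum principle extends this to $\mathbb C_0$. So $e=(s+1)(1+\hat f)$, which has the form (4), satisfies (8). $\square$

**Remark 1.** Condition (8) makes the two-systems observation of Barreau et al. (2017) exact. The quotient $\Delta X/e$ must be strictly positive real on $\mathbb C_\alpha$, which is more than stability of both systems. By (9), the method works exactly when all scalar compressions of $\Delta X$ are stable. The certificate built in the proof may use a memory $H>h$ and is not a finite LMI.

## 4. Control Design

### 4.1 A tuning that needs no search

**Theorem 2.** If $h\max\{\mu,\rho,\alpha\}\le1/30$, then the Wirtinger LMI is feasible for some gain $K$, with $P\succ0$ and

$$
\varepsilon=(1+\alpha h,\ 0,\ h,\ 0). \tag{10}
$$

**Proof.** Put $v=\dot x+\alpha x$, $d=x-y$ and $A_c=A+\alpha I+BK$. Then $\mathcal Ex=x+hv$ and $\mathcal Dx=v-A_cx+BKd$. We first find $K$, $Z$ and $R\succ0$ such that $A_c$ is Hurwitz and Lemma 1 applies to

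$$
\Psi=2\operatorname{Re}\big[(v-A_cx+BKd)^*Z(x+hv)\big]+e^{-2\alpha h}|d|_R^2-h^2|v-\alpha x|_R^2 .
$$

Feasibility does not depend on the state coordinates.

*Part 1: all eigenvalues are slow.* Apply Lemma 4 to $A_+=A+\alpha I$ with $\beta=1/(10h)$, and choose coordinates in which $X=I$. Let $G=BQB^\top$ and $K=-QB^\top$. Then

$$
A_c=A_+-G,\qquad \mathrm{He}(A_c)\prec-G,\qquad 0\preceq G\preceq\beta I .
$$

Since $A_+A_+^\top+G^2\preceq\beta^2I$, we also have $\|A_c\|\le\sqrt2\beta$.

Take $Z=(I+hA_c)^{-1}$ and, for the moment, $R=4e^{2\alpha h}G\preceq4.3\,G$. Let $v=i\omega x$, $w=v-A_cx$ and $z=Zw$. Then $Z(x+hv)=x+hz$, so

$$
\Psi=2\operatorname{Re}\big[(w-Gd)^*(x+hz)\big]+4|d|_G^2-h^2(\omega^2+\alpha^2)|x|_R^2 .
$$

From $w=z+hA_cz$ we get $|w-z|^2\le0.02|z|^2$ and $|w|^2\le1.02|z|^2$. The terms of $\Psi$ satisfy

$$
\begin{aligned}
2\operatorname{Re}w^*x&\ge|x|_G^2+c|x|^2,\\
2\operatorname{Re}w^*z&\ge|w|^2+0.98|z|^2,\\
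4|d|_G^2-2\operatorname{Re}d^*G(x+hz)&\ge-\tfrac14|x+hz|_G^2\ge-\tfrac12|x|_G^2-0.05h|z|^2,\\
h^2(\omega^2+\alpha^2)|x|_G^2&\le0.092|x|_G^2+0.36h|w|^2 .
\end{aligned}
$$

For $|\omega|\le3\beta$, the last line follows from $\alpha\le\beta/3$. For $|\omega|>3\beta$, use also $|w|\ge(1-\sqrt2/3)|\omega||x|$. Summing gives

$$
\Psi\ge c|x|^2+h\big(0.93|z|^2-0.55|w|^2\big)\ge c|x|^2+0.36h|w|^2 .
$$

Adding a small multiple of $I$ to $R$ gives $R\succ0$ and the hypothesis of Lemma 1.

*Part 2: the general case.* Write $A+\alpha I=\operatorname{diag}(A_+,A_-)$, where $A_+$ carries the slow eigenvalues and $\mathrm{He}(A_-)\prec0$. Let $K_+,Z_+,R_+$ be given by Part 1, and put $K=[K_+\ \ 0]$. Then $A_c$ is block triangular and Hurwitz.

Let $Z_-=(I-hA_-)^{-\top}$, $a=x_-+hv_-$ and $b=x_--hv_-$. Then

$$
2h(v_--A_-x_-)^*Z_-a=(a-Cb)^*a,\qquad C=(I-hA_-)^{-1}(I+hA_-).
$$

Here $\|C\|<1$, and $|a|^2=|b|^2=|x_-|^2+h^2|v_-|^2$ when $v=i\omega x$. So the real part is at least $c(|x_-|^2+|v_-|^2)$.

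Take $Z=\operatorname{diag}(Z_+,\eta Z_-)$ and $R=\operatorname{diag}(R_+,\eta^2I)$. The coupling term in $\Psi$ is $O(\eta)(|x_+|+|d_+|)(|x_-|+|v_-|)$. Hence Lemma 1 applies for small $\eta>0$.*Part 3: the LMI.* Lemma 1 provides $P_0$. Setting $d=0$ and $v=A_cx$ shows that $\mathrm{He}(P_0A_c)\prec0$, so $P_0\succ0$.

The bracket in (2) is at least $|d|_R^2$. This is immediate for the discrete delay. For the average it follows from $2d=(x-x_h)+(x+x_h-2\bar x)$. Moreover, the bracket is positive when $x=d=0$ and $(x_h,\bar x)\ne0$. Thus (2) holds strictly with $P=\operatorname{diag}(P_0,0)$ and $S=0$. A small perturbation makes $P$ and $S$ positive definite, and (3) follows. $\square$

### 4.2 A limit for all functionals and all tunings

**Theorem 3.** Assume that some gain admits a structured certificate of rate $\alpha$.

(a) Every real eigenvalue $\lambda$ of $A$ satisfies $(\lambda+\alpha)\tau<1$.

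(b) If $Z$ is symmetric, then $\mu\tau<1$.

(c) If every slow eigenvalue satisfies

$$
|\operatorname{Im}\lambda|\le\kappa(\operatorname{Re}\lambda+\alpha), \tag{11}
$$

then $h\mu<6\pi(1+2\kappa^2)$, with no restriction on $Z$.

**Proof.** Let $X=\pm Z^{-1}$ satisfy statement 3 of Theorem 1. If $w$ is a real left eigenvector for $\lambda$, then $w^\top\Delta(s)Xw$ is a nonzero multiple of $s-\lambda+kg(s)$ with real $k$. Lemma 3(b) gives (a).

Now fix a slow factor, with its matrix $T$. Let $r$ be its dimension and $m=\operatorname{rank}\bar B$. Put $\bar X=TXT^\top$ and $\bar A_\alpha=\bar A+\alpha I$. For $w\in\mathbb C^r\setminus\{0\}$, define

$$
x_w=w^*\bar Xw,\qquad a_w=w^*\bar A_\alpha\bar Xw/x_w .
$$

Then $\operatorname{Re}x_w>0$. Testing (9) with $T^\top w$ shows that $s+\alpha-a_w+k_wg(s)$ has no zero in $\mathbb C_\alpha$. Here $k_w$ is a scalar that is real for real $w$ and vanishes when $\bar B^\top w=0$. Consequently

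$$
\operatorname{Re}a_w<\sigma_0:=4/h\ \ \text{for all }w,\qquad \operatorname{Re}a_w<0\ \ \text{if }\bar B^\top w=0, \tag{12}
$$

and $a_w<1/\tau$ for real $w$.

*Proof of (b).* Choose a real $\bar X$-orthonormal basis $w_1,\dots,w_r$ whose first $r-m$ vectors span $\ker\bar B^\top$. Then $\operatorname{tr}\bar A_\alpha=\sum_ja_{w_j}<m/\tau$.

*Proof of (c).* Choose a real orthonormal basis whose first $r-m$ vectors span $\ker\bar B^\top$. In this basis, let $N_j(s)$ be the leading principal minor of order $j$ of $(sI-\bar A_\alpha)\bar X$, with $N_0=1$. It is a real polynomial of degree $j$ with positive leading coefficient, and each of its roots is some $a_w$. By (12), all these roots have real part less than $\sigma_0$, and $N_{r-m}$ is Hurwitz. The roots of $N_r$ are the eigenvalues of $\bar A_\alpha$.

Let $\operatorname{Re}s\ge\sigma_0$. The Schur complement $N_j(s)/N_{j-1}(s)$ equals

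$$
w^*(sI-\bar A_\alpha)\bar Xw=x_w(s-a_w)
$$

for some $w\neq0$ depending on $s$. Both factors have positive real part, so the quotient avoids $(-\infty,0]$. With arguments continued from the positive real axis, this gives

$$
\arg N_r(s)-\arg N_{r-m}(s)<m\pi. \tag{13}
$$

Take $s=\sigma(1+i)$ with $\sigma=(1+\kappa^2)\sigma_0$. For $\lambda=x+iy$ with $x<\sigma$, define

$$
\psi(\lambda)=\arg(s-\lambda)+\arg(s-\bar\lambda)-\frac\pi2=\arctan\frac{x(2\sigma-x)-y^2}{2\sigma(\sigma-x)} .
$$

Then $\arg N_j(s)=j\pi/4+\frac12\sum\psi(\lambda)$, the sum being over the roots of $N_j$.

If $x<0$, then $\psi(\lambda)<0$. On the real interval $[0,\sigma)$ we have $\psi(0)=0$ and $\psi'\ge1/\sigma$. If $0\le x<\sigma_0$ and $|y|\le\kappa x$, then

$$
y^2\le\frac{\kappa^2}{1+2\kappa^2}\,x(2\sigma-x),
$$

and concavity of the arctangent yields

$$
\psi(\lambda)\ge\frac{1+\kappa^2}{1+2\kappa^2}\,\psi(x)\ge\frac{x}{(1+2\kappa^2)\sigma_0}.
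$$

Substituting in (13),

$$
\frac{m\pi}4+\frac{\operatorname{tr}\bar A_\alpha}{2(1+2\kappa^2)\sigma_0}<m\pi .
$$

This proves (c). $\square$

For fixed $(A,B,\alpha)$, define three limits $h_W\le h_S\le h_K$:

- $h_W$ is the supremum of those $\bar h$ for which the Wirtinger LMI with tuning (10) is feasible for every $h\le\bar h$;
- $h_S$ is the supremum of those $h$ for which some gain has a structured certificate of rate $\alpha$;
- $h_K$ is the supremum of those $h$ for which some gain achieves rate $\alpha$.

**Corollary 1.** If $A$ is not Hurwitz and its slow eigenvalues satisfy (11), then, with $1/0=\infty$,

$$
\frac1{30\sqrt{1+\kappa^2}\;\mu}\le h_W\le h_S\le\frac{6\pi(1+2\kappa^2)}{\mu}.
$$

**Proof.** Under these assumptions $\alpha\le\mu$ and $\rho\le\sqrt{1+\kappa^2}\,\mu$. Apply Theorems 2 and 3. $\square$

**Remark 2.** The constants have not been optimized. Their point is that they involve neither the dimensions nor the conditioning of $(A,B)$.

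### 4.3 Comparison with the best static gain

The next bound applies to all static gains, however they are computed.

**Theorem 4.** Assume that $B$ has one column and that all eigenvalues of $A$ are real and nonnegative. If some gain achieves rate $\alpha$, then

$$
h\operatorname{tr}(A+\alpha I)\le4\pi^2\ \ \text{(average)},\qquad h\operatorname{tr}(A+\alpha I)<2\ \ \text{(discrete delay)}.
$$

Hence $h_K\le1200\,h_W$ for the average and $h_K\le60\,h_W$ for the discrete delay, in every dimension.

**Proof.** The last claim follows from the bounds and Corollary 1, since $\mu=\operatorname{tr}(A+\alpha I)$. To prove the bounds, scale time so that $h=1$. Write $D=\det\Delta=p+qg$, with $p=\prod_{j=1}^n(s-\lambda_j)$ and $q$ real of degree less than $n$. The zeros of such functions in $\mathbb C_\alpha$ are bounded, locally uniformly in the coefficients. By a small perturbation of $p$, we may therefore assume $\lambda_j>0$ when treating the average.

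*Part 1: the phase for the average.* Let $p^\#=\prod(s+\lambda_j)$. Let $\varphi(\omega)$ be the continuous argument of $e^{i\omega/2}D(i\omega)p^\#(i\omega)$, with $\varphi(0)=0$. Lemma 2 gives $\varphi'>0$. The function $D/(s+1)^n$ has no zero in $\mathbb C_0$ and tends to $1$ at infinity, so

$$
\varphi(\omega)=\omega/2+n\pi+o(1)\qquad(\omega\to+\infty). \tag{14}
$$

Put $\Pi(\omega)=\prod(\omega^2+\lambda_j^2)$ and write $(-1)^n(qp^\#)(i\omega)=q_e(\omega)+iq_o(\omega)$. The real polynomials $q_e$ and $q_o$ are even and odd, of degree less than $2n$. Then

$$
(-1)^ne^{i\omega/2}(Dp^\#)(i\omega)=\Pi\cos\frac\omega2+\frac{2q_e}\omega\sin\frac\omega2+iN\sin\frac\omega2 ,
$$

where $N=\Pi+2q_o/\omega$ is an even monic polynomial of degree $2n$.

By (14), for large integers $k$ the imaginary part has exactly $k+n$ zeros in $(0,(2k+1)\pi)$, all simple. The sine accounts for $k$ of them. Hence

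$$
N(\omega)=\prod_{j=1}^n(\omega^2-\omega_j^2),\qquad 0<\omega_1<\dots<\omega_n,\qquad\omega_j\notin2\pi\mathbb Z .
$$

*Part 2: a sum rule.* The function

$$
\cot\varphi=\frac\Pi N\cot\frac\omega2+\frac{2q_e}{\omega N}
$$

extends meromorphically to $\mathbb C$. Its poles are real and simple, with residues $1/\varphi'>0$. At $\pm2\pi k$, $k\ge1$, the residue is $2\gamma_k$, where $\gamma_k=\Pi(2\pi k)/N(2\pi k)$. In particular $\gamma_k>0$.

On the circles $|\omega|=(2k+1)\pi$, we have $\cot\varphi-\cot(\omega/2)=O(|\omega|^{-2})$. The residues of this difference therefore sum to zero:

$$
\frac1{\varphi'(0)}+\sum_{j=1}^n\frac2{\varphi'(\omega_j)}+4\sum_{k\ge1}(\gamma_k-1)=2 .
$$

It follows that

$$
\sum_{k\ge1}(\gamma_k-1)<\tfrac12. \tag{15}
$$

Suppose $2\pi l<\omega_n<2\pi(l+1)$ for some $l\ge1$. Since $\gamma_l>0$, at least two of the $\omega_j$ exceed $2\pi l$. For $k>l$ we then have

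$$
\gamma_k\ge(1-l^2/k^2)^{-2}\ge1+\frac{2l^2}{k^2-l^2}.
$$

The sum in (15) is thus at least $-l+l\sum_{j=1}^{2l}1/j\ge l/2$, a contradiction.

Hence $\omega_n<2\pi$, and $\gamma_k\ge1+\lambda_j^2/(2\pi k)^2$ for all $j$ and $k$. Now (15) gives $\lambda_j^2<12$. We also obtain

$$
\varphi(2\pi)=(n+1)\pi,\qquad\varphi'(2\pi)=\frac1{2\gamma_1}\le\frac12. \tag{16}
$$

*Part 3: counting zeros.* For each zero $z$ of $Dp^\#$, let $\vartheta_z\in(0,\pi)$ be the angle under which the segment $[-2\pi i,2\pi i]$ is seen from $z$. Then

$$
\sin\vartheta_z=\frac{4\pi|\operatorname{Re}z|}{|z^2+4\pi^2|}.
$$

By (7), $\varphi'(\omega)=\sum_z|\operatorname{Re}z|/|i\omega-z|^2$. Integrate this over $[-2\pi,2\pi]$, and apply the arithmetic–geometric mean inequality termwise to $\varphi'(2\pi)+\varphi'(-2\pi)$. With (16), this gives

$$
\sum_z\vartheta_z=2(n+1)\pi,\qquad\sum_z\sin\vartheta_z\le2\pi. \tag{17}
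$$

Let $t$ be the sum of $\sin\vartheta_z$ over $|z|\ge2\pi$. For these zeros, $\vartheta_z\le\frac\pi2\sin\vartheta_z$. The disc $|z|<2\pi$ contains the $n$ points $-\lambda_j$ and some number $l$ of zeros of $D$. For these, $\sin\vartheta_z\ge|\operatorname{Re}z|/(2\pi)$. So (17) yields

$$
l>n+2-t/2,\qquad\operatorname{tr}A+l\alpha\le2\pi(2\pi-t).
$$

Since $t\le2\pi$, we have $l\ge n-1$. If $l\ge n$, the bound is proved. If $l=n-1$, then $t>6$, so $\operatorname{tr}A+(n-1)\alpha<2$. This gives the bound for $n\ge2$, and Lemma 3 covers $n=1$.

*Part 4: the discrete delay.* Shift $s$ so that $\alpha=0$; the roots of $p$ become $\lambda_j+\alpha\ge0$. By Lemma 2, $D+D'=(p+p')+q'e^{-s}$ has no zero in $\mathbb C_0$. After $n$ such steps, $(1+d/ds)^np$ is Hurwitz.

If $p$ has distinct real roots $r_j$, the roots of $p+p'$ are the $n$ real solutions of $\sum_j1/(s-r_j)=-1$, and they increase with each $r_j$. By continuity and iteration, the roots of $(1+d/ds)^np$ are real and nondecreasing in the roots of $p$.

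If the roots of $p$ sum to at least $2$, we may therefore shrink them until the sum is exactly $2$, keeping the Hurwitz property. Their elementary symmetric functions then satisfy $e_1=2$ and $e_{j+1}\le2e_j/(j+1)$. Hence

$$
\frac{(1+d/ds)^np\,(0)}{n!}=\sum_{j=0}^n(-1)^j\frac{e_j}{j!}\le1-2+\frac{e_2}2\le0 .
$$

This is impossible for a monic Hurwitz polynomial. $\square$

The spectral assumption cannot be dropped. A static gain can use stable modes as a dynamic compensator, and by Theorem 3(a) a structured certificate cannot.

**Theorem 5.** Let $\alpha=0$ and $\bar h>0$. For all sufficiently large $N$, the single-input plant

$$
A=\operatorname{diag}(1,-1,-2,\dots,-N),\qquad B=(1,\dots,1)^\top
$$

admits a stabilizing static gain for each $h\in(0,\bar h]$. Yet no gain has a structured certificate when $h\ge2$ (average) or $h\ge1$ (discrete delay).

**Proof.** The second claim is Theorem 3(a). For the first, fix $h$.

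Let $\mathcal A_0$ be the space of continuous functions on $\mathbb C_0$ that are analytic inside and vanish at infinity, with the supremum norm. Let $\mathcal I$ be the closure of $\frac g{s+1}\mathcal A_0$, and let $b=(s-1)/(s+1)$. We find $u\in\mathcal A_0$, real on the real axis, with $\exp u-b\in\mathcal I$. We use two results on the disc algebra (Hoffman, 1962, Chapter 6):

- A nonzero closed ideal consists of the functions that vanish on its common boundary zeros and are divisible by its common inner factor (Beurling–Rudin).
- Every continuous function on a closed boundary set of measure zero extends to the algebra (Rudin–Carleson).

For the average, $g$ is outer. So $\mathcal I$ consists of the functions vanishing on $\Gamma=\{2\pi ik/h:k\ne0\}\cup\{\infty\}$. The principal logarithm of $b$ is continuous on $\Gamma$. Extend it and symmetrize to obtain $u$.

For the discrete delay, $\mathcal I=e^{-sh}\mathcal A_0$. For $\operatorname{Re}s>1$,

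$$
\log b=-\int_0^\infty\frac{2\sinh t}{t}\,e^{-st}dt .
$$

Let $u$ be the same integral stopped at $t=h$. Then $\exp u-b$ is the transform of an $L^1$ function vanishing on $[0,h]$, so it belongs to $\mathcal I$.

The functions $1/(s+j)$, $j\ge1$, span a dense subspace of $\mathcal A_0$. Indeed, a continuous linear functional annihilating them, applied to $1/(s+z)$, gives a bounded analytic function of $z$ on $\operatorname{Re}z>1/2$ that vanishes at all positive integers. This function is zero, so the functional annihilates every power of $1/(s+1)$.

Hence some $C(s)=\sum_{j\le N}c_j/(s+j)$ with real coefficients satisfies

$$
\Big|b+\frac{Cg}{s+1}-\exp u\Big|<|\exp u|\quad\text{on }\mathbb C_0 .
$$

So $s-1+Cg$ has no zero there. Choose $K$ by partial fractions so that $-K(sI-A)^{-1}B=C/(s-1)$. Then

$$
\det\Delta=(s-1+Cg)\prod_{j\le N}(s+j),
$$

and $K$ is stabilizing.

The same gain works for nearby $h$, and for larger $N$ after padding with zeros. Compactness gives one $N$ for $1/2\le h\le\bar h$. For $h<1/2$, feedback of the first coordinate alone suffices, by the scalar argument in the next proof. $\square$

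### 4.4 Fully actuated plants

**Theorem 6.** Assume that $\operatorname{rank}B=n$ and that $A$ has real spectrum, with largest eigenvalue $\lambda_{\max}$.

(a) Some gain has a structured certificate of rate $\alpha$ if and only if $(\lambda_{\max}+\alpha)\tau<1$.

(b) For the average and $\alpha=0$, the Wirtinger LMI attains this limit. If $h\lambda_{\max}<2$, it is feasible for some $\varepsilon$ arbitrarily close to $(-1,1,h,0)$.

**Proof.** Necessity is Theorem 3(a). The conditions to be verified are open in $A$ and invariant under similarity, and $BK$ is arbitrary. Since $A$ is similar to matrices arbitrarily close to a fixed diagonal matrix, we may assume that $A$ is diagonal.

*Proof of (a).* Let $\tilde g(s)=g(s-\alpha)/g(-\alpha)$. This is the transform of a probability measure with mean $\tau$. Take $X=I$ and $BK=-(A+\alpha I+\eta I)/g(-\alpha)$. For unit $w$,

$$
w^*\Delta(s-\alpha)w=s-b\big(1-\tilde g(s)\big)+\eta\tilde g(s),
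$$

where $b$ ranges over a compact subinterval of $(-\infty,1/\tau)$.

For $\eta=0$, the only zero in $\mathbb C_0$ is $s=0$. If $b\ge0$, this follows from $|1-\tilde g|\le\tau|s|$. If $b<0$, it follows by taking real parts and using $|\tilde g|\le1$. This zero is simple, and it moves to $-\eta/(1-b\tau)+O(\eta^2)$, uniformly in $b$. So (9) holds for small $\eta>0$.

*Proof of (b).* Scale time so that $h=1$. It suffices to treat each eigenvalue $a<2$ as a scalar system, with common small parameters $\eta_2\ll\eta_1$. Put

$$
d=x-\bar x,\qquad\dot d=\dot x-x+x_h,\qquad\zeta=(\dot x,d,\dot d).
$$

Then $x+x_h-2\bar x=2d-\dot x+\dot d$. Choose $R=Z=1$, $S=0$, and

$$
\begin{aligned}
\mathcal Dx&=\dot x-ad+\eta_2\bar x,\qquad\mathcal Ex=\dot d+\eta_1\dot x+\eta_2^2x,\\
\chi^\top P\chi&=-ad^2+\eta_2(2xd+\eta_1x^2).
\end{aligned}
$$

The first formula corresponds to $BK=-a-\eta_2$. The right side of (2) minus its left side equals

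$$
\dot d^{\,2}+3(2d-\dot x+\dot d)^2+2\eta_1\dot x(\dot x-ad)+2\eta_2^3x^2+O(\eta_2)|\zeta|^2+O(\eta_2^2)|x||\zeta| .
$$

When the two leading squares vanish, $\dot x=2d$ and $\dot x(\dot x-ad)=(1-a/2)\dot x^2$. Hence the first three terms are positive definite in $\zeta$ for small $\eta_1>0$. The whole form is then positive definite for small $\eta_2>0$.

The form in (3) is $(2-a)d^2+2\eta_2xd+\eta_1\eta_2x^2$, which is also positive definite for small $\eta_2$. Finally, replace $S=0$ by a small $S>0$. $\square$

**Remark 3.** Part (b) uses a matrix $P$ that may be indefinite, as (3) permits.

## 5. Observer-based Control

The observer of Barreau et al. (2017) has the error equation $\dot x=Ax-LCy$, where $y$ is the average of the error $x$. Its characteristic matrix is the transpose of that of (1), with $(A,B,K)$ replaced by $(A^\top,C^\top,-L^\top)$.

**Proposition 1.** A system has a structured certificate of rate $\alpha$ if and only if the transposed system has one. Hence Theorem 3, the bounds on $h_S$ in Corollary 1, the trace bounds of Theorem 4, Theorem 5 and Theorem 6(a) apply to observer gains, with $(A^\top,C^\top)$ in place of $(A,B)$.

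**Proof.** Let $X$ satisfy statement 3 of Theorem 1, and put $v=X\bar w$. Then $w^*\Delta Xw=v^*\Delta^\top X^{-1}v$ and $\mathrm{He}(X^{-1})\succ0$. So $X^{-1}$ satisfies statement 3 for $\Delta^\top$, and it is symmetric when $X$ is. $\square$

## 6. Examples and Comparisons

### 6.1 The design example of Barreau et al. (2017)

Take the averaged measurement and

$$
A=\begin{bmatrix}0.2&0\\0.2&0.1\end{bmatrix},\qquad B=\begin{bmatrix}-1&0\\-1&-1\end{bmatrix}.
$$

By Theorem 6, $h_S$ solves $(0.2+\alpha)\tau=1$.

| $\alpha$ | $0$ | $0.5$ | $1$ |
|---|---|---|---|
| Largest $h$ reported with $\varepsilon=(1,0,1,1)$ | 2.5189 | 0.8688 | 0.5479 |
| $h_S$, over all functionals and tunings | 10 | 2.39… | 1.36… |

For $\alpha=0$, the whole gap in this table is due to the tuning. The same conditions (2)–(3) are feasible for every $h<10$, and no other inequality can reach $h=10$.

Static gains do go further. Since the eigenvalues are distinct and $B$ is invertible, we can realize

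$$
\det\Delta=\det(sI-A)+(c_1s+c_0)g+c_2g^2
$$

for any real $c_0,c_1,c_2$. At $h=10$, start from the product of $s-0.2+0.2g$ and a stable factor $s-0.1+kg$. Its only zero in $\mathbb C_0$ is a double zero at the origin, where it behaves like $bs^2$ with $b>0$. Adding $(\eta s+\eta^2)g$ moves this zero to two points $\eta z+o(\eta)$, where $bz^2+z+1=0$. Both lie in the open left half-plane. By continuity in $h$, we conclude that $h_K>10=h_S$.

### 6.2 Chains of integrators

For $n$ integrators in series with one input, $\mu=n\alpha$ and $\rho=\alpha$. The Wirtinger LMI with tuning (10) achieves the rate $1/(30nh)$. By Theorem 4, no static gain achieves a rate above $4\pi^2/(nh)$. The optimal decay rate thus has order $1/(nh)$, and one LMI attains that order.

## 7. Conclusion

Scalar-tuned slack variables certify exactly the closed loops that satisfy the numerical range condition (9). For non-Hurwitz plants whose slow modes lie in a fixed sector, the certifiable delay has order $1/\mu$, and the Wirtinger LMI reaches that order with an explicit tuning. This is within a universal factor of the best static gain for single-input plants with real nonnegative spectrum. It can be arbitrarily far from the best gain when stable modes are present, whatever functional is used.

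The constants obtained here are large, and we do not know the best dependence on $\kappa$. Slack variables with a matrix-valued structure, such as those of Barreau et al. (2018), are not covered by Theorem 3. Some departure of this kind is needed to pass its limit.

## Appendix A. Scalar Equations

**Proof of Lemma 2.** The case $q=0$ is clear. Otherwise, $D$ is entire of exponential type. At all but finitely many of its zeros, $e^{-hz}$ equals a fixed nonzero rational function of $z$. So $|\operatorname{Re}z|=O(\log|z|)$ for large zeros, and $\sum|\operatorname{Re}z|/(1+|z|^2)<\infty$. Hadamard's factorization then gives (7) up to an additive real constant.

Add the identities at $s=x$ and $s=-x$, and let $x\to+\infty$. The left side tends to $0$, since $D'/D$ tends to $0$ at $+\infty$ and to $-h$ at $-\infty$. The series becomes

$$
\sum_z\frac{2\operatorname{Re}z\,(x^2-|z|^2)}{|x^2-z^2|^2},
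$$

which tends to $0$ by dominated convergence. So the constant is zero. The sum in (7) is nonempty, because the left side tends to $h/2$ at $+\infty$, and its terms are positive on $\mathbb C_\alpha$. $\square$

**Proof of Lemma 3.** Scale time so that $h=1$, and let $D=s-a+kg$.

*Proof of (a).* By Lemma 2, the function $f=1+D'/D$ satisfies $\operatorname{Re}f>1/2$ on $\mathbb C_\alpha$. For the discrete delay, $Df=s-a+1$, so $\operatorname{Re}a-1<-\alpha$.

For the average,

$$
D(1+sf)=s^2+(2-a)s+k-a .
$$

Let $s_1,s_2$ be the roots of this quadratic, so that $a=2+s_1+s_2$. A root in $\mathbb C_\alpha$ solves $s+1/f(s)=0$. Since $|1/f-1|<1$, it lies in the disc $|s+1|<1$. Thus both roots have negative real part and $\operatorname{Re}a<2$. This settles the case $\alpha\le2$.

If $\alpha>2$, the closed disc lies in the interior of $\mathbb C_\alpha$. By Rouché's theorem, $s+1/f$ has exactly one zero in it. The other root then lies outside $\mathbb C_\alpha$, and $\operatorname{Re}a<2-\alpha$.

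*Proof of (b).* Write $\tilde D(s)=D(s-\alpha)=s-b+\ell\tilde g(s)$, with $b=a+\alpha$ and $\tilde g$ as in Theorem 6. Put $\tilde g(i\omega)=C(\omega)-iS(\omega)$. We claim that

$$
S(\omega)\cos\omega\tau\ge C(\omega)\sin\omega\tau\qquad(0\le\omega\le\pi/\tau). \tag{18}
$$

For the discrete delay this is an equality. For the average, $\tilde g$ is the transform of a nondecreasing density $\varpi$ on $[0,1]$, which we extend by zero. On $[0,\tau]$, the function $u(x)=\varpi(\tau+x)-\varpi(\tau-x)$ is first nonnegative and then nonpositive, and $\int_0^\tau xu(x)\,dx=0$. Since $\sin(\omega x)/x$ decreases there, $\int_0^\tau u(x)\sin\omega x\,dx\ge0$. This is (18).

Suppose $b\tau\ge1$. Since $\tilde D$ has no zero on $[0,\infty)$, we have $\tilde D(0)=\ell-b>0$. So $\ell\tau>1$, and $\operatorname{Im}\tilde D(i\omega)=\omega-\ell S(\omega)$ is negative for small $\omega>0$. By (18) it is positive at $\pi/\tau$. At its first positive zero $\omega_1<\pi/\tau\le2\pi$, inequality (18) gives

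$$
\operatorname{Re}\tilde D(i\omega_1)\le\omega_1\cot(\omega_1\tau)-b<1/\tau-b\le0 .
$$

The argument of $\tilde D(i\omega)$ thus decreases by $\pi$ on $[0,\omega_1]$. By Lemma 2 it decreases by less than $\omega_1/2<\pi$, a contradiction. $\square$

## Appendix B. Proof of Lemma 4

Scale so that $\beta=1$. Suppose that the inequalities have no solution with $X,Q\succeq0$; any such solution would have $X\succ0$ by the second inequality. Separation of convex cones gives real $Y_1,Y_2\succeq0$, not both zero, with

$$
A^\top Y_1+Y_1A+A^\top Y_2A-Y_2\succeq0,\qquad B^\top(Y_2-Y_1)B\succeq0. \tag{19}
$$

Put $Y=Y_1+iY_2$ and $C=(A+iI)(I+iA)^{-1}$. The matrix $\frac12(I+iA)^*\mathrm{He}(YC)(I+iA)$ is the first matrix in (19). So both $Y$ and $YC$ are accretive.

Let $x\in\mathcal N=\ker Y_1\cap\ker Y_2$. Then $x^*YCx=0$, so $\mathrm{He}(YC)x=0$, and hence $YCx=0$. Thus $\mathcal N=\ker Y$ is invariant under $C$. It is also invariant under $A=(C-iI)(I-iC)^{-1}$. Passing to the factor on $\mathbb R^n/\mathcal N$ preserves (19) and the hypotheses. We may therefore assume $Y_1+Y_2\succ0$. Let $m=\operatorname{rank}B\ge1$.

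For an invertible accretive matrix $M$, let $\Theta(M)$ be the sum of the arguments of its eigenvalues, each taken in $[-\pi/2,\pi/2]$. On such matrices, $\Theta$ is a continuous argument of the determinant. It is invariant under congruence, since $GL_n(\mathbb C)$ is connected.

Diagonalize $Y_1$ and $Y_2$ simultaneously by congruence. All diagonal entries of $Y$ then have argument in $[0,\pi/2]$. By the second inequality in (19), at least $m$ of them have argument at least $\pi/4$. Hence

$$
\Theta(Y)\ge m\pi/4. \tag{20}
$$

The eigenvalues of $C$ have arguments

$$
\frac\pi2-\delta_j,\qquad\delta_j=\arctan\frac{2\operatorname{Re}\lambda_j}{1-|\lambda_j|^2}\in[0,\pi/2).
$$

So the matrices $Y((1-t)I+tC)$, $0\le t\le1$, are invertible and accretive. Following their determinants gives

$$
\Theta(Y)+\sum_j\Big(\frac\pi2-\delta_j\Big)=\Theta(YC)\le\frac{n\pi}2 .
$$

Since $|\lambda_j|\le1/3$, we obtain

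$$
\Theta(Y)\le\sum_j\delta_j\le\frac94\operatorname{tr}A\le\frac34m .
$$

This contradicts (20), because $\pi>3$. $\square$
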